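# Portfolio optimization with one covariance matrix for many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract** James-Stein for eigenvectors (JSE) reduces the variance of an optimized portfolio by tailoring the covariance matrix to the constraints. We determine how much tailoring is necessary. Returns to $p$ securities follow a model with a known, finite number of pervasive factors and bounded fourth moments. The sample size is fixed and $p\to\infty$. We consider strategies given by linear constraints whose span stays at a positive angle from the factor loadings. One positive definite matrix can make variance vanish for all such strategies in a family, in every such model, if and only if the family has metric entropy $o(p)$. The matrix is obtained from a convex program. In the Gaussian one-factor model with equal specific variances, the minimax ratio of true to optimal variance for $m$ single-constraint strategies has order $\min\{p,\log(2+m/\sqrt p)\}$. We find the exact constant when the logarithm diverges more slowly than $p^{1/4}$. In the same model, principal component analysis is asymptotically minimax, in median, among positive definite estimates that have no information about the strategy.

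**Keywords** covariance estimation · high dimension · portfolio optimization · James-Stein · minimax

**Mathematics Subject Classification (2020)** 91G10 · 62H12 · 62C20

**JEL classification** C38

## 1 Introduction

In the theory that Markowitz [12] published in 1952, the covariance matrix belongs to the market and the constraints belong to the investor. The investment industry is organized the same way. A provider estimates one risk model, and its many clients enter their own return forecasts, sector targets and exclusions into an optimizer.

Goldberg, Gurdogan and Kercheval [4] call this division of labor into question. They study a one-factor market with many securities and few observations. Portfolios optimized with principal component analysis (PCA) typically keep a positive variance in the limit, although the optimal variance tends to zero. Shrinking the leading sample eigenvector toward the span of the constraint vectors repairs the defect. The resulting covariance matrix, however, is specific to the strategy.

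This raises the question of whether risk models must be built one strategy at a time. Shrinking toward the span of all clients' constraints is no answer. That span is easily the whole space, and then no shrinkage takes place.

We answer the question in three steps. Throughout, the sample size $n$ is fixed, the number of securities $p$ grows, and we evaluate strategies whose constraints stay at a positive angle from the factor loadings.

First, some knowledge of the strategy is indispensable. In the Gaussian one-factor model with equal specific variances, no positive definite estimate computed from returns alone improves on the limiting variance of PCA in the worst case (Theorem 1). The obstruction is positive definiteness itself, since a single indefinite matrix works for each strategy with boundedly many constraints.

Second, very little knowledge is enough. With any fixed, known number of pervasive factors and bounded fourth moments, a family of strategies can share one positive definite matrix in all models exactly when its covering numbers grow subexponentially in $p$ (Theorem 2). The family may span $\mathbb R^p$, a strategy may have $o(p)$ constraints, and clients may choose their strategies after seeing the data.

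Third, we compute the cost of sharing. In the Gaussian one-factor model with equal specific variances, the minimax ratio of true to optimal variance over $m$ single-constraint strategies has order
$$\min\{p,L\},\qquad L=\log(2+m/\sqrt p).$$
If $L\to\infty$ and $L=o(p^{1/4})$, the ratio is asymptotic to $2L/|X|^2$, where $X$ is the vector of $n$ standardized factor returns (Theorem 3). The upper bound on the order extends to Gaussian models with several factors, correlated specific returns and a bounded number of constraints per strategy.

Section 2 describes related work. Section 3 states the optimization problem and gives the formulas for the shared matrix. The theorems are in Section 4, followed by examples in Section 5 and a conclusion in Section 6. All proofs are collected in Section 7.

## 2 Financial and statistical context

### 2.1 Custom risk models

Practitioners have long debated whether a risk model should be aligned with the return forecasts and constraints it will meet; see Lee and Stefek [11] and Saxena and Stubbs [15]. That discussion centers on factors missing from the risk model. In the present article the factor model is correctly specified, and the need for customization comes from sampling error alone.

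Most statistical estimates of covariance, such as those of Ledoit and Wolf [10], do not use the constraints. Asymptotically optimal variance can be attained when the sample size grows, as in the recent work of Chang, Ding, Shi and Zhang [3]. Our results concern a sample size that does not grow.

### 2.2 Eigenvector shrinkage with a fixed sample size

With $n$ fixed and pervasive factors, sample eigenvectors are inconsistent (Jung, Sen and Marron [9]). Goldberg, Papanicolaou and Shkolnik [5] identified the part of the error that matters for the fully invested minimum variance portfolio, and corrected it. Gurdogan and Kercheval [6] allowed several shrinkage targets, and [4] treats a fixed number of linear constraints.

Multi-factor corrections are developed by Gurdogan and Shkolnik [7], Shkolnik et al. [17] and Yoon and Jung [21]. Seong, Hong and Jung [16] study augmented shrinkage and targets of increasing dimension. These constructions all shrink toward a linear subspace. Article [7] also contains an impossibility theorem, but it concerns the estimation of inner products between sample and population eigenvectors.

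Yoon and Jung [21] show that applying a negatively ridged inverse of the sample spike to a fixed vector gives a vector asymptotically orthogonal to the factors. Their matrix is our starting point. To our knowledge, earlier work neither bounds from below what arbitrary positive definite matrices can do for many strategies in this regime, nor identifies the families that can share one.

### 2.3 Borrowed tools

Our convex program is a determinant maximization problem [20], with constraints resembling those of the Dantzig selector [2]. The combination of Šidák's inequality with Gaussian concentration in Lemma 5 comes from discrepancy theory; see Rothvoss [14]. The likelihood truncation in Lemma 6 is the soft-covering argument of information theory [8].

## 3 The optimization problem and a shared prescription

### 3.1 Constrained optimization

Let $\Sigma$ be the covariance matrix of returns to $p$ securities. The true variance of a portfolio $w$ is $\mathcal V(w)=w^\top\Sigma w$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

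A *strategy* is a subspace $C\subset\mathbb R^p$ of dimension $k\ge1$, identified with a $p\times k$ matrix having orthonormal columns. An investor with a positive definite estimate $\hat\Sigma$ minimizes $w^\top\hat\Sigma w$ subject to $C^\top w=a$. If $A$ is any positive multiple of $\hat\Sigma^{-1}$, the solution is
$$w=AC(C^\top AC)^{-1}a. \tag{1}$$
Let $\mathcal V^*$ be the least true variance under the same constraints. The *inefficiency* of $\hat\Sigma$ for $C$ is
$$R(C)=\max_{a\ne0}\ \mathcal V(w)/\mathcal V^*\ \ge 1 .$$
We write $R(c)$ when $C$ is spanned by one vector $c$.

For full investment, and for the constraints in [4], $|a|^2$ has order $1/p$. Under the assumptions below, so does $\mathcal V^*$ (Lemma 1). Thus $R=o(p)$ says that true variance vanishes, and $R=O(1)$ says that it vanishes at the optimal rate.

A *family* is a symmetric set $\mathcal F$ of unit vectors, given before the returns are observed. A strategy *belongs to* $\mathcal F$ if all its unit vectors do.

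### 3.2 A prescription for a shared estimate of $\Sigma$

Let $Y$ be the $p\times n$ matrix of returns, and suppose there are $q<n$ factors. Let $\lambda_1^2\ge\dots\ge\lambda_n^2$ be the $n$ largest eigenvalues of $YY^\top/n$, and let the columns of $H$ be the first $q$ unit eigenvectors. Define
$$\ell^2=\frac1{n-q}\sum_{j>q}\lambda_j^2,\qquad \hat\delta^2=\frac np\,\ell^2,\qquad \psi_j^2=1-\frac{\ell^2}{\lambda_j^2},\qquad y=H\,\mathrm{diag}(\psi_1,\dots,\psi_q)^{-1}.$$

Choose $s\in(0,1]$ and tolerances $\varepsilon_c>0$ for $c\in\mathcal F$. For a $p\times q$ matrix $v$, put $G(v)=(1+s)I_q-v^\top v$. Solve
$$\max_v\ \log\det G(v)\quad\text{subject to}\quad G(v)\succ0,\qquad |(y-v)^\top c|\le\varepsilon_c\ \ (c\in\mathcal F). \tag{2}$$
The objective is strictly concave with compact superlevel sets, so a feasible program has a unique solution $v$. With $r=y-v$ and $G=G(v)$, set
$$A=(1+2s)I-yy^\top+(1+s)\,rG^{-1}r^\top,\qquad \Sigma^{\mathcal F}=\hat\delta^2A^{-1}. \tag{3}$$
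If the construction is undefined, use the identity matrix.

The matrix $A$ is positive definite. Indeed, stacking $v$ on $G^{1/2}$ gives a matrix with Gram matrix $(1+s)I_q$. Hence, for every $x$,
$$|y^\top x|^2=\big|v^\top x+G^{1/2}(G^{-1/2}r^\top x)\big|^2\le(1+s)\big(|x|^2+x^\top rG^{-1}r^\top x\big),$$
and so $A\succeq sI$.

With one factor, $v$ is the shortest vector whose inner products with the family nearly match those of $y$. If $\mathcal F$ is the unit sphere of a subspace and the tolerances tend to zero, then $v$ tends to the projection of $y$ on that subspace. Up to scale, this is the JSE target of [4].

## 4 Which strategies can share a covariance matrix

### 4.1 A factor model of returns and standing assumptions

Returns have mean zero and factor returns have identity covariance. We write
$$Y=\beta X^\top+Z,\qquad \Sigma=\beta\beta^\top+\Omega .$$
Here $\beta$ is the $p\times q$ matrix of loadings, $X$ is the $n\times q$ matrix of factor returns, and $Z$ holds the specific returns, which are independent of $X$. We condition on $X$. A *model* is a sequence of such specifications indexed by $p$.

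**Standing Assumptions.** For some constant $K$:

- **A1.** The numbers $n>q\ge1$ are fixed and known, and $X$ is a fixed matrix of rank $q$.
- **A2.** The eigenvalues of $\beta^\top\beta/p$ and of $\Omega$ lie in $[1/K,K]$.
- **A3.** $Z=\Omega^{1/2}\Xi$, where the entries of $\Xi$ are independent, with mean zero, variance one and fourth moment at most $K$.

The lower bounds are proved in the following special case.

- **G.** $q=1$, $\Omega=\delta^2I$ for a fixed $\delta>0$, and $\Xi$ is Gaussian.

Unlike [4], we do not bound individual entries of the loadings or the constraint vectors. Worst cases are taken over this larger class.

Let $P$ be the orthogonal projection on the column space of $\beta$, and define $\Theta(C)\in[0,\pi/2]$ by $\cos\Theta(C)=\|PC\|$. For $\rho<1$, call $C$ *$\rho$-hedgeable* if $\cos\Theta(C)\le\rho$. This corresponds to the positive angle assumed in [4]. It ensures that the constraints do not themselves force factor exposure.

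A *risk model* is any rule, possibly randomized, that produces a positive definite $\hat\Sigma$ from $Y$ for each $p$. In the lower bounds, the rule may also use $X$ and $\delta$, and no structure or conditioning is required of $\hat\Sigma$.

### 4.2 Without knowledge of the strategy, PCA is minimax

For $q=1$, the PCA risk model is $(\lambda_1^2-\ell^2)HH^\top+\hat\delta^2I$.

**Theorem 1** *Assume G. Fix $B>0$ and $0<\rho<1$, and put*
$$\psi^2=\frac{B^2|X|^2}{B^2|X|^2+\delta^2},\qquad \mathcal E=\frac{\rho(1-\psi^2)}{1-\psi^2\rho^2},\qquad R_\infty=\frac{B^2(1-\rho^2)\,\mathcal E^2}{\delta^2}.$$
*Consider deterministic sequences $(\beta,c)$ with $|\beta|^2/p\to B^2$ and $\cos\Theta(c)\to\rho$. Along each of them, PCA has $R(c)/p\to R_\infty$ in probability. For every risk model there is such a sequence along which*
$$\liminf_{p\to\infty}\ \mathbb P\big(R(c)\ge(1-\eta)\,pR_\infty\big)\ge\tfrac12\qquad\text{for all }\eta>0 .$$

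The number $\mathcal E$ is the limiting optimization bias of PCA found in [4,5]. The new assertion is that no other risk model can lower it without information about the strategy.

The situation changes once positive definiteness is dropped. The next statement is a quantitative form of [21, Theorem 4].

**Proposition 1** *Assume A1–A3, and use the indefinite matrix $A_0=I-yy^\top$ in formula (1). Then $R(C)=O_P(1)$ for every deterministic sequence of $\rho$-hedgeable strategies of bounded dimension.*

The matrix $A_0$ is not the inverse of a covariance matrix, and it does not define a convex problem. Formula (3) restores positivity by adding a term that the strategies in $\mathcal F$ barely see.

### 4.3 Sharing is possible exactly for subexponential families

Let $\mathcal N(\mathcal F,\eta)$ be the least number of balls of radius $\eta$, centered in $\mathcal F$, that cover $\mathcal F$. A sequence of families $\mathcal F_p$ is *subexponential* if $\log\mathcal N(\mathcal F_p,\eta)=o(p)$ for each $\eta>0$.

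**Theorem 2** *Let $\mathcal F_p\subset\mathbb R^p$ be nonempty families.*

*(a) Suppose the families are subexponential. There are numbers $s_p\to0$, depending only on the families, for which the risk model (3) with $s=\varepsilon_c=s_p$ has the following property. In every model satisfying A1–A3, and for every $\rho<1$,*
$$\frac1p\,\sup\big\{R(C):\ C\text{ belongs to }\mathcal F_p\text{ and is }\rho\text{-hedgeable}\big\}\to0\quad\text{in probability.}$$

*(b) Suppose the families are not subexponential. Fix any $n\ge2$, $X\ne0$ and $\delta>0$. There are constants $K$, $\rho<1$ and $\kappa>0$, which may depend on the families and on $X,\delta$, such that the following holds for infinitely many $p$. For every risk model there are loadings $\beta$ satisfying A2 and a $\rho$-hedgeable $c\in\mathcal F_p$ with*
$$\mathbb P\big(R(c)\ge\kappa p\big)\ge\kappa\qquad\text{under G}.$$

A supremum over the empty set is taken to be zero. The two parts leave no middle ground. Suppose a risk model serves the single constraints of a family one at a time, in all Gaussian one-factor models. Then (3) serves all strategies of the family at once, with several factors and heavy tails.

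### 4.4 The price of sharing

Fix $0<\alpha<1/4$ and $0<\rho<1$, and assume G. Define the *price* $\Pi(m,p)$ as the infimum of the numbers $x$ with the following property. For every list of $m$ nonzero vectors in $\mathbb R^p$, there is a risk model such that
$$\mathbb P\big(R(c)>x\big)\le\alpha$$
whenever $1/2\le|\beta|^2/p\le2$ and $c$ is a $\rho$-hedgeable member of the list.

The probability is taken for each strategy separately. By Proposition 1, the price would be bounded if indefinite matrices were allowed. Any growth in $m$ is therefore a cost of positive definiteness.

**Theorem 3** *Let $L=\log(2+m/\sqrt p)$.*

*(a) Under G, there are positive constants $K_1,K_2$, depending on $\alpha,\rho,X,\delta$, such that for all large $p$ and all $m\ge1$,*
$$K_1\min\{p,L\}\le\Pi(m,p)\le K_2\min\{p,L\}.$$

*(b) Under G, if $L\to\infty$ and $L=o(p^{1/4})$, then*
$$\Pi(m,p)=(1+o(1))\,\frac{2L}{|X|^2}.$$

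*(c) Assume A1–A3 with $\Xi$ Gaussian, and fix $k$. There is a constant $K_3$, depending on $\alpha,\rho,k,X,K$, such that the following holds for all large $p$. For every list of $m$ strategies of dimension at most $k$, there is a risk model with*
$$\mathbb P\big(R(C)>K_3\min\{p,L\}\big)\le\alpha$$
*in every such model and for each $\rho$-hedgeable member $C$. The risk model is (3), or the identity when $L$ is at least a constant multiple of $p$.*

The constant in (b) does not involve $\alpha$, $\rho$ or the specific volatility. Before conditioning, $|X|^2$ has mean $n$.

## 5 Examples

### 5.1 Customized accounts

A provider lists $p^{O(1)}$ characteristics, such as sector indicators and return forecasts. Each client constrains up to $k_p=o(p/\log p)$ of them. Each client also fixes the weights of up to $j_p=o(p)$ securities, for instance by excluding them. Counting subspaces and covering the sphere of each gives
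$$\log\mathcal N(\mathcal F_p,\eta)\le O(k_p\log p)+j_p\log(ep/j_p)+(k_p+j_p)\log(3/\eta)=o(p).$$
The constraints jointly span $\mathbb R^p$, so there is no proper subspace containing them toward which to shrink. By Theorem 2, one matrix nonetheless serves all $\rho$-hedgeable accounts simultaneously.

### 5.2 Lists of polynomial length

Under G, the price stays bounded if and only if $m=O(\sqrt p)$. For $m\sim p^\gamma$ with $\gamma>1/2$, it is asymptotic to $(2\gamma-1)\log p/|X|^2$. Positive definiteness therefore has a cost long before the strategies are numerous enough to span the market. The price reaches order $p$, the order of PCA, only when $m$ is exponential in $p$.

## 6 Conclusion

With a short return history and pervasive factors, a covariance matrix intended for optimization must depend on the strategies that will use it. It is enough to know a subexponential family that contains them, and no larger family will do. For Gaussian one-factor returns with equal specific variances, the worst-case cost of serving $m$ single-constraint strategies is logarithmic in $m/\sqrt p$ until it reaches the order of PCA.

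The matrix (3) is designed for optimization, and we make no claim about its risk forecasts for other portfolios. Our results do not cover long-only constraints, which involve all $p$ coordinates. The exact constant in the price remains open outside the range of Theorem 3(b).

## 7 Appendix: Proofs

### 7.1 Lemmas

The $O_P$ bounds below are uniform over models with given $X$ and $K$.

**Lemma 1** *If $C$ is $\rho$-hedgeable, then $|a|^2/K\le\mathcal V^*\le K|a|^2/(1-\rho^2)$. Under G, for a nonzero vector $c$ and $w=Ac/(c^\top Ac)$,*
$$R(c)\ge|c|^2\sin^2\Theta(c)\,\big(\langle\beta,w\rangle^2/\delta^2+|w|^2\big), \tag{4}$$
*with equality up to a factor $1+O(1/p)$ if $c$ is $\rho$-hedgeable.*

*Proof.* Every feasible portfolio has length at least $|a|$. The feasible portfolio $(I-P)C(C^\top(I-P)C)^{-1}a$ has no factor exposure, and its squared length is at most $|a|^2/(1-\rho^2)$. This proves the first claim. Under G, with the constraint $\langle c,w\rangle=1$,
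$$\frac1{\mathcal V^*}=c^\top\Sigma^{-1}c=\frac{|c|^2}{\delta^2}\Big(\sin^2\Theta+\frac{\delta^2\cos^2\Theta}{\delta^2+|\beta|^2}\Big).\qquad\square$$

**Lemma 2** *With probability tending to one, $y=b+z$, where $b$ has the same column space as $\beta$, $z=ZT/\sqrt p$ for an $n\times q$ matrix $T$, and $\|T\|$ and $\|y\|$ are bounded by a constant. Moreover,*
$$b^\top b=I+O_P(p^{-1/2}),\qquad b^\top z=O_P(p^{-1/2}).$$
*Under G, with a suitable choice of sign, $T/|T|\to X/|X|$, $\ |T|^2|X|^2|\beta|^2/p\to1$ and $\hat\delta\to\delta$ in probability.*

*Proof.* Put $\delta^2=\operatorname{tr}\Omega/p$. By A2 and A3, the entries of $\beta^\top Z$ and of $Z^\top Z-p\delta^2I$ are centered with variance $O(p)$. Hence
$$Y^\top Y/p=X(\beta^\top\beta/p)X^\top+\delta^2I+O_P(p^{-1/2}). \tag{5}$$
Let $W$ hold the first $q$ unit eigenvectors of this matrix. Their eigenvalues are $\sigma_j=n\lambda_j^2/p$. By Weyl's inequality, $\hat\delta^2=\delta^2+O_P(p^{-1/2})$, and $\sigma_q-\hat\delta^2$ exceeds a positive constant with probability tending to one.

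Since $H=YW\operatorname{diag}(p\sigma_j)^{-1/2}$ and $\psi_j^2=1-\hat\delta^2/\sigma_j$, we have
$$y=YT/\sqrt p,\qquad T=W\operatorname{diag}(\sigma_j-\hat\delta^2)^{-1/2}.$$
Set $b=\beta X^\top T/\sqrt p$. The identity $T^\top(Y^\top Y/p-\hat\delta^2I)T=I$ and (5) give the claim about $b^\top b$. Also $b^\top z=T^\top X\beta^\top ZT/p=O_P(p^{-1/2})$. The claims under G follow from (5), whose leading eigenvalue is then separated from the rest. $\square$

For a deterministic strategy of bounded dimension, a second moment calculation gives
$$\|z^\top C\|=O_P(p^{-1/2}). \tag{6}$$

**Lemma 3** *Let $C$ be $\rho$-hedgeable, and let $\|z^\top C\|$ and $\|b^\top b-I\|$ be sufficiently small in terms of $\rho$. Suppose $A$ is symmetric and every unit vector $c\in C$ satisfies*
$$|b^\top Ac|\le x_1,\qquad |Ac|\le x_2,\qquad c^\top Ac\ge1-|y^\top c|^2 .$$
*Then $R(C)=O(px_1^2+x_2^2)$, with a constant depending only on $K$ and $\rho$.*

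*Proof.* We have $|y^\top c|\le\|b\|\rho+\|z^\top C\|$, so $C^\top AC\succeq\frac12(1-\rho^2)I$. Thus $w=Ax$ with $x\in C$ and $|x|=O(|a|)$. Since $\mathcal V(w)=O(p|b^\top w|^2+|w|^2)$, Lemma 1 completes the proof. $\square$

The next lemma is deterministic, and it is the reason for the objective in (2). Although $G^{-1}$ can be large, the optimality conditions keep $b^\top rG^{-1}$ bounded.

**Lemma 4** *Let $0<\eta\le1$ and $0<\omega\le1/8$. Suppose $y=b+z$ and $z=z^\circ+\Delta$, where*

*(i) $(1+\eta)\,|z^{\circ\top}c|\le\varepsilon_c$ for all $c\in\mathcal F$;*

*(ii) $\|b^\top b-I\|$, $\|b^\top z\|$, $\|b^\top\Delta\|$ and $\|\Delta\|^2$ are at most $\omega s$.*

*Then (2) is feasible, and for $c\in\mathcal F$ the matrix (3) satisfies*
$$|b^\top Ac|\le|z^\top c|+(1+s)M\varepsilon_c+O(s),\qquad |Ac|=O(1+\varepsilon_c/s),\qquad c^\top Ac\ge1-|y^\top c|^2. \tag{7}$$
*Here $M=7q/\eta$, and one may take $M=1+3\sqrt\omega$ when $q=1$. The implied constants depend only on $q$ and a bound for $\|y\|$.*

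*Proof.* Let $u=y-z^\circ=b+\Delta$ and $G_0=G(u)$. By (ii), $\|u^\top u-I\|\le4\omega s\le s/2$. So the eigenvalues of $G_0$ lie in $[s/2,3s/2]$, and $u$ is feasible by (i).

Let $v$ be the solution and put $D=u-v=r-z^\circ$. Then $|D^\top c|\le2\varepsilon_c$. If $Q$ is a $q\times q$ matrix with $\|Q\|\le\eta/4$, then
$$|(z^\circ+DQ)^\top c|\le\Big(\frac1{1+\eta}+\frac\eta2\Big)\varepsilon_c\le\varepsilon_c .$$
Thus $u-DQ$ satisfies the tolerance constraints, and $D(I-Q)$ is a feasible direction at $v$.

Put $F=G^{-1}v^\top D$. The derivative of the objective in that direction is $-2\operatorname{tr}(F(I-Q))$, and it cannot be positive. Optimizing over $Q$ yields
$$\operatorname{tr}F\ge(\eta/4)\|F\|. \tag{8}$$

Next,
$$G-G_0=v^\top D+D^\top v+D^\top D. \tag{9}$$
Multiplying by $G^{-1}$ and taking traces gives
$$q=\operatorname{tr}(G^{-1}G_0)+2\operatorname{tr}F+\operatorname{tr}(G^{-1}D^\top D). \tag{10}$$
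All three terms are nonnegative. With (8), this shows
$$\|G^{-1}\|\le2q/s,\qquad\|F\|\le2q/\eta,\qquad\|DG^{-1/2}\|^2\le q .$$

By (9),
$$u^\top DG^{-1}=I-G_0G^{-1}-F^\top .$$
This matrix has norm at most $1+3q+2q/\eta$. When $q=1$, it lies in $[0,1]$ by (10).

Now $b^\top r=u^\top D+b^\top(z-\Delta)-\Delta^\top D$. After multiplication on the right by $G^{-1}$, the last two terms have total norm at most
$$4q\omega+q\sqrt{2\omega}\le q\min\{1,3\sqrt\omega\}.$$
Hence $\|b^\top rG^{-1}\|\le M$.

Finally, $b^\top y=I+O(s)$ and $y^\top c=b^\top c+z^\top c$, so
$$b^\top Ac=-z^\top c+(1+s)(b^\top rG^{-1})\,r^\top c+O(s).$$
Since $|r^\top c|\le\varepsilon_c$, the first bound in (7) follows. The second follows from $\|r\|\le\|y\|+\sqrt2$ and $\|G^{-1}\|\le2q/s$. The third is immediate from (3). $\square$

Suppose $\varepsilon_c=s$ and $\eta=1$, and $C$ belongs to $\mathcal F$. When their hypotheses hold, Lemmas 3 and 4 combine to give
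$$R(C)=O\big(1+ps^2+p\|z^\top C\|^2\big). \tag{11}$$
The constant does not depend on the dimension of $C$.

**Lemma 5** *Let $g\sim N(0,I_p)$, and let $x_1,\dots,x_N$ and $x'_1,\dots,x'_q$ have length at most one. Suppose $t\ge2$ and $Ne^{-t^2/2}\le\sqrt p$. Let*
$$\mathcal K=\{x:\ |\langle x,x_j\rangle|\le t\text{ for all }j,\quad|\langle x,x_i'\rangle|\le1\text{ for all }i\}.$$
*Then $\operatorname{dist}(g,\mathcal K)^2=O_P(\sqrt p)$, uniformly in the vectors.*

*Proof.* By Šidák's inequality [18], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So
$$\mathbb P(g\in\mathcal K)\ge2^{-q}(1-e^{-t^2/2})^N\ge e^{-q-2\sqrt p}.$$
Now apply Markov's inequality to the bound $\mathbb E\exp(\operatorname{dist}(g,\mathcal K)^2/4)\le1/\mathbb P(g\in\mathcal K)$ of [13]. $\square$

**Lemma 6** *Let the list $\mathbf x=(x_1,\dots,x_N)$ consist of independent $N(0,I_d)$ vectors. Independently, let $J$ be uniform on $\{1,\dots,N\}$ and $g\sim N(0,I_d)$. For $0<\varrho<1$, put*
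$$u=\varrho x_J+\sqrt{1-\varrho^2}\,g,\qquad t^2=d\varrho^2/(1-\varrho^2).$$
*Suppose $t\to\infty$ and $\log(N/d)\ge(1+\eta)t^2/2$ for a fixed $\eta>0$. Then there is a function $\pi(\mathbf x)$ with $\mathbb E\pi\ge\frac12-o(1)$ such that, for every list and every possibly randomized function $f$ of $u$,*
$$\mathbb P\big(\langle f,x_J-\varrho u\rangle\ge0\mid\mathbf x\big)\ge\pi(\mathbf x).$$

*Proof.* Let $\Lambda(x,u)$ be the density of $(x_J,u)$ with respect to the product of its standard normal marginals. The variable $\log\Lambda(x_J,u)$ has mean $-\frac d2\log(1-\varrho^2)\le t^2/2$ and variance $d\varrho^2\le t^2$. By Chebyshev's inequality, $\Lambda(x_J,u)$ exceeds $\Lambda_0=\exp((1+\eta/2)t^2/2)$ with probability $o(1)$.

Let $\tilde\Lambda=\min\{\Lambda,\Lambda_0\}$. With $u'\sim N(0,I_d)$ independent of the list, define
$$\pi(\mathbf x)=\mathbb E_{u'}\inf_{f\in\mathbb R^d}\frac1N\sum_j\tilde\Lambda(x_j,u')\,\mathbf 1\{\langle f,x_j-\varrho u'\rangle\ge0\}.$$
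A change of measure gives the asserted inequality.

Fix $u'$. Weighting a standard normal $x$ by $\Lambda(x,u')$ gives a normal law centered at $\varrho u'$. Each summand therefore has expectation at least $\frac12-\mathbb E_x(\Lambda-\tilde\Lambda)$, whatever $f$ is. The subtracted term has mean $o(1)$ over $u'$.

The summands are indicators of halfspaces times a common envelope $\tilde\Lambda$, and $\mathbb E_x\tilde\Lambda^2\le\Lambda_0$. For a class of sets of VC dimension $V$ multiplied by an envelope, the expected uniform deviation of sample means is at most a universal constant times $\sqrt{V/N}$ times the $L^2$ norm of the envelope [19, Theorems 2.6.4 and 2.14.1]. Here $V\le d+1$, so the deviation is $O(\sqrt{d\Lambda_0/N})=o(1)$. $\square$

### 7.2 A Gaussian prior

Under G, put $\tau=\delta/|X|$, $\bar b=\beta/\sqrt p$ and
$$\bar y=\frac{YX}{\sqrt p\,|X|^2}=\bar b+\frac{\tau g}{\sqrt p},\qquad g\sim N(0,I_p).$$
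The rest of $Y$ is independent noise whose law does not involve $\beta$. A risk model thus gives a positive definite matrix $A$ that is a randomized function of $\bar y$. We write $\langle x,x'\rangle_A=x^\top Ax'$, and $|x|_A$ for the associated norm.

Let $E$ be a subspace of dimension $d$, and let $e$ be a fixed vector orthogonal to $E$. Draw independent vectors $\xi_1,\dots,\xi_N\sim N(0,I_E/d)$, a uniform index $J$, and $\zeta\sim N(0,\nu I_E/p)$. For $\epsilon>0$, set
$$\xi=\xi_J,\qquad\bar b=e+\epsilon\xi+\zeta,\qquad\theta=\frac{\nu}{\nu+\tau^2},\qquad t^2=\frac{p\epsilon^2}{\nu+\tau^2}.$$
Let $\bar y_E$ be the projection of $\bar y$ on $E$. Regressing $\zeta$ on $\bar y_E-\epsilon\xi$ gives
$$\bar b=\mu+(1-\theta)\epsilon\,\xi+\zeta',\qquad\mu=e+\theta\bar y_E . \tag{12}$$
The residual $\zeta'\sim N(0,\theta\tau^2I_E/p)$ is independent of the list, $J$, $\bar y$ and $A$ taken together. Without conditioning on the list, $\xi$ given $\bar y$ is isotropic normal on $E$ with mean $\chi\bar y_E$, where
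$$0<\chi=\frac{\epsilon/d}{\epsilon^2/d+(\nu+\tau^2)/p}\le\frac{\epsilon p}{d\tau^2}.$$

### 7.3 Proof of Theorem 1

Take $c$ to be a unit vector. For PCA we may use $A=I-(1+O_P(1/p))\,\psi_1^2yy^\top$, and $\psi_1\to\psi$ by (5). Lemma 2 and (6) show that $|w|=O_P(1)$ and
$$|\langle b,w\rangle|\to\frac{\rho-\psi^2\rho}{1-\psi^2\rho^2}=\mathcal E .$$
Lemma 1 gives $R(c)/p\to R_\infty$.

For the lower bound, fix a risk model. Use the prior of Section 7.2 with
$$E=\mathbb R^p,\quad e=0,\quad N=1,\quad\epsilon=B\rho,\quad\nu=B^2(1-\rho^2),$$
and take $c=\xi$. Then $(1-\theta)\epsilon=B\mathcal E$, and (12) gives
$$\langle\bar b,w\rangle=B\mathcal E+\frac{\langle\theta\bar y+\zeta',\xi\rangle_A}{|\xi|_A^2}.$$

Given $(\bar y,A)$, the vectors $\theta\bar y+\zeta'$ and $\xi$ are independent and isotropic normal. Multiply them by positive scalars to obtain $U_i\sim N(a_i\bar y,I)$ with $a_1,a_2>0$. Then $U_1+U_2$ and $U_1-U_2$ are independent, have covariance $2I$, and have means $(a_1\pm a_2)\bar y$.

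By Anderson's theorem [1], the Gaussian measure of a symmetric convex set does not increase as the mean moves away from the origin along a line. So $|U_1+U_2|_A$ stochastically dominates $|U_1-U_2|_A$. By independence,
$$4\langle U_1,U_2\rangle_A=|U_1+U_2|_A^2-|U_1-U_2|_A^2$$
is nonnegative with probability at least $1/2$. Hence $\mathbb P(\langle\bar b,w\rangle\ge B\mathcal E)\ge1/2$.

Under the prior, $|\xi|\to1$, $|\bar b|\to B$ and $\cos\Theta(\xi)\to\rho$ in probability. We can therefore select deterministic values of $(\bar b,\xi)$ that have these limits and for which the conditional probability is at least $1/2-o(1)$. Apply (4). $\square$

### 7.4 Proof of Proposition 1

By Lemma 2 and (6), $\|A_0\|=O_P(1)$ and
$$b^\top A_0C=-z^\top C+O_P(p^{-1/2})=O_P(p^{-1/2}).$$
Apply Lemma 3. $\square$

### 7.5 Proof of Theorem 2

**Part (a).** Define
$$\gamma_p=\inf_{0<\eta<1}\Big(\eta+\eta^{-1}\sqrt{\log(2\mathcal N(\mathcal F_p,\eta))/p}\Big).$$
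Then $\gamma_p\to0$, and $\gamma_p$ is at least a constant times $p^{-1/4}$.

Let $\xi$ be a column of $\Xi$. Truncate its entries at $1/\eta$ and center them, to write $\xi=\xi'+\xi''$ with $|\xi_i'|\le2/\eta$ and $\mathbb E|\xi''|^2\le K\eta^2p$. Pass to an $\eta$-net, and use Hoeffding's maximal inequality for $\xi'$. This gives
$$\mathbb E\sup_{c\in\mathcal F_p}|\langle\Omega^{1/2}\xi,c\rangle|=O\Big(\eta\sqrt p+\eta^{-1}\sqrt{\log(2\mathcal N(\mathcal F_p,\eta))}\Big).$$
Hence $\sup_{c\in\mathcal F_p}|z^\top c|=O_P(\gamma_p)$.

Take $s_p=\min\{1,\sqrt{\gamma_p}\}$. With probability tending to one, Lemma 4 applies with $z^\circ=z$, $\Delta=0$, $\eta=1$ and $\omega=1/8$. Then (11) gives $R(C)=O(p\gamma_p)$ simultaneously for all the strategies in question.

**Part (b).** There are $\eta\in(0,1)$ and $h>0$ such that, for infinitely many $p$, the family contains $e^{2hp}$ or more points at mutual distance at least $\eta$. We consider only large such $p$.

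For a unit vector $x_0$, the cap $\{x:\langle x,x_0\rangle\ge\gamma\}$ has normalized measure $(1-\gamma^2)^{p/2+o(p)}$. Choose $\gamma\in(0,1)$ so small that this exceeds $e^{-hp}$. By averaging over $x_0$, some cap contains a set $\mathcal G$ of at least $e^{hp}$ of the points.

Fix an integer $N\ge\max\{2,4/(h\tau^2)\}$. For $(c_1,\dots,c_N)\in\mathcal G^N$, let
$$\bar b=(c_1+\dots+c_N)/N .$$
Then $\gamma\le|\bar b|\le1$, so A2 holds. Give the tuple a prior weight proportional to $\exp(p|\bar b|^2/2\tau^2)$. This cancels the quadratic term of the likelihood, and the posterior weight is proportional to
$$\prod_{i=1}^N\exp\big(p\langle\bar y,c_i\rangle/(N\tau^2)\big).$$
Therefore $c_1,\dots,c_N$ are independent and identically distributed given $(\bar y,A)$.

*The strategy $c_1$ is hedgeable.* Put $u=c_2+\dots+c_N$, so that $\gamma(N-1)\le|u|\le N$. Given $c_2,\dots,c_N$, the prior weight of $c_1$ is proportional to $\exp(p\langle c_1,u\rangle/(N^2\tau^2))$. This varies by a factor of at most $e^{2p/(N\tau^2)}\le e^{hp/2}$. So each value of $c_1$ has conditional probability at most $e^{-hp/2}$.

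A unit vector $c$ with $\sin\angle(c,u)<\eta/3$ lies at distance less than $\eta/2$ from one of $\pm u/|u|$. At most two points of $\mathcal G$ do so. With probability tending to one, then,
$$\sin\Theta(c_1)=\frac{|u|}{N|\bar b|}\,\sin\angle(c_1,u)\ge\frac{\gamma\eta}6. \tag{13}$$

*The optimized portfolio is exposed.* Let $c_0$ be one more conditionally independent copy. For $0\le j\le N$, let $u_j=\sum_{i\ne j}c_i$, where $i$ runs over $0,\dots,N$. In particular $u_0=N\bar b$. Suppose that
$$\langle u_j,c_i\rangle_A\le\frac{|c_i|_A^2}{10N}\qquad\text{for all }i\ne j .$$
Let $M=\max_i|c_i|_A>0$. Summing over $i\neq j$ gives $|u_j|_A^2\le M^2/10$ for every $j$. But $c_j=N^{-1}\sum_iu_i-u_j$, so $M\le3M/\sqrt{10}$. This is a contradiction.

At least one of the $N(N+1)$ inequalities must therefore fail. By exchangeability, the one with $(j,i)=(0,1)$ fails with probability at least $1/(N(N+1))$. In that event the portfolio for $c_1$ has $\langle\bar b,w\rangle\ge1/(10N^2)$.

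Combine this with (13) and (4), and fix a value of the tuple. The result follows with $\rho^2=1-(\gamma\eta/6)^2$ and a constant $\kappa>0$ that does not depend on the risk model. $\square$

### 7.6 Proof of Theorem 3: upper bounds

**Part (c).** Let $\mathcal F$ be the set of unit vectors of the listed strategies. Put $t^2=2L+4k$, so that $mke^{-t^2/2}\le\sqrt p$.

Apply Lemma 5 to each column of $\Xi$. The $x_j$ are the vectors $K^{-1/2}\Omega^{1/2}c$, where $c$ runs through orthonormal bases of the strategies. The $x_i'$ are formed in the same way from an orthonormal basis of the column space of $\beta$. Project each column on $\mathcal K$ and multiply by $\Omega^{1/2}$. We obtain a matrix $Z^\circ$ with
$$\sup_{c\in\mathcal F}|Z^{\circ\top}c|=O(t),\qquad\|PZ^\circ\|=O(1),\qquad\|Z-Z^\circ\|^2=O_P(\sqrt p).$$

Set $z^\circ=Z^\circ T/\sqrt p$. All four quantities in Lemma 4(ii) are then $O_P(p^{-1/2})$.

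Take $s=\varepsilon_c=K't/\sqrt p$ for a large constant $K'$. If $s\le1$, Lemma 4 applies with $\eta=1$ and $\omega=1/8$, with probability at least $1-\alpha/2$. By (6) and (11), $R(C)=O(t^2)=O(L)$ with probability at least $1-\alpha$. In this case $L=O(p)$ as well.

If $s>1$, then $L$ is at least a constant times $p$. The identity matrix gives $w=Ca$, and so $R(C)\le K\|\Sigma\|=O(p)$. This proves (c) and the upper bound in (a).

**Part (b).** Normalize the listed vectors, put $t^2=2L+4$, and fix $\eta\in(0,1)$. Multiplying $Y$ on the right by an orthogonal matrix changes neither $YY^\top$ nor the law of $Z$. We may therefore assume that $X$ lies on the first coordinate axis. Lemma 2 then gives $\sum_i|T_i|=(1+o_P(1))|T|$.

Construct $Z^\circ$ as before, now taking $x'_1=\beta/|\beta|$ and taking $x_j$ to be the unit vector along $(I-P)c_j$, or zero if that vector vanishes. Put
$$\hat\tau=\hat\delta|T|=\ell/\sqrt{\lambda_1^2-\ell^2}.$$
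Uniformly over the list,
$$|\langle z^\circ,c\rangle|\le(1+o_P(1))\,\hat\tau\,\big(t\sin\Theta(c)+1\big)/\sqrt p .$$

Since $\log m=o(p)$, we have $\max_c|\langle z,c\rangle|=o_P(1)$. So the observable numbers $\hat s_c=(1-\langle y,c\rangle^2)_+^{1/2}$ estimate $\sin\Theta(c)$ uniformly. Choose
$$\varepsilon_c=(1+2\eta)\,\hat\tau\,t\,(\hat s_c+\eta)/\sqrt p,\qquad s=\sqrt{t/p}.$$
With probability tending to one, Lemma 4 applies with this $\eta$ and with $\omega=t^{-1/4}$. In particular $M=1+o(1)$.

For a $\rho$-hedgeable $c$, (6) and (7) now give, with probability tending to one,
$$|\langle b,w\rangle|\le(1+O(\eta))\,\frac{\hat\tau t}{\sqrt p\,\sin\Theta(c)},\qquad|w|^2=O(t).$$
By Lemma 2, $|b|\to1$ and $|\beta|^2\hat\tau^2/p\to\delta^2/|X|^2$. Lemma 1 yields $R(c)\le(1+O(\eta))\,t^2/|X|^2$. Since $\eta$ is arbitrary, the upper bound in (b) follows. $\square$

### 7.7 Proof of Theorem 3: lower bounds

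We use the prior of Section 7.2, and the risk model may now depend on the list. Suppose $t\to\infty$ and $\log(N/d)\ge(1+\eta)t^2/2$. Apply Lemma 6 to the standardized versions of $\xi_j$ and $\bar y_E$, with $f$ the projection of $A\mu$ on $E$. It shows that the event
$$\langle\mu,\xi\rangle_A\ge\chi\,\langle\mu,\bar y_E\rangle_A \tag{14}$$
has probability at least $\pi$ given the list, for every risk model, where $\mathbb E\pi\ge\frac12-o(1)$.

In each case below we name a *regular* event that depends only on the list, $J$ and $\bar b$, and has probability $1-o(1)$. We can then fix a list for which (14) and regularity hold together with probability at least $\frac12-o(1)$, whatever the risk model.

**The range $L\to\infty$, $L=o(p^{1/4})$.** Fix $\eta\in(0,1)$, let $e$ be a unit vector, and take
$$t^2=\frac{2L}{1+2\eta},\qquad d=\lceil t^3\sqrt p\,\rceil,\qquad\nu=\frac1t,\qquad N=\lfloor m/2\rfloor .$$
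For large $p$ we have $d<p$ and $\log(N/d)=L-O(\log L)\ge(1+\eta)t^2/2$. Also
$$\epsilon\sim\tau t/\sqrt p,\qquad\theta\sim1/(\tau^2t),\qquad\chi=O(t^{-2}).$$

The strategies are $\xi_j$ and $\xi_j+\rho e$ for $j\le N$. Write $c=\xi+\rho e$. Since $t^2=o(p^{1/4})$,
$$|\bar b-e|=O_P\big(\epsilon+\sqrt{\nu d/p}\big)=O_P(tp^{-1/4})=o_P(1/t).$$
The regular event is that $t|\bar b-e|$ and $\big||\xi|-1\big|$ are below a sequence that tends to zero slowly enough. On this event, $|\bar b|\to1$, both $\xi$ and $c$ are $\rho$-hedgeable, and both lie at distance $1+o(1)$ from the line through $\bar b$.

By independence of $\zeta'$, with probability tending to one,
$$|\langle\zeta',x\rangle_A|\le t^{1/4}\,\tau\sqrt{\theta/p}\;|Ax|\qquad\text{for }x=\xi\text{ and }x=e. \tag{15}$$

Assume regularity, (14) and (15). Suppose, for a contradiction, that $R(\xi)$ and $R(c)$ are both at most $(1-\eta)^2t^2/|X|^2$. By (4), the two portfolios $w_\xi$ and $w_c$ satisfy
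$$|\langle\bar b,w\rangle|\le(1-\eta+o(1))\,\epsilon,\qquad|w|=O(t). \tag{16}$$
All these statements are invariant under scaling of $A$. Normalize so that $|\xi|_A=1$, which makes $w_\xi=A\xi$.

We first control $Ae$. By (16),
$$|\langle w_c,e\rangle|\le\epsilon+O(t)\,|\bar b-e|=o(1).$$
Since $\langle w_c,c\rangle=1$, this gives $\langle w_c,\xi\rangle=1+o(1)$. On the other hand, $\langle w_c,\xi\rangle=\langle c,\xi\rangle_A/|c|_A^2\le1/|c|_A$. So $|c|_A\le2$ for large $p$. From $\rho e=c-\xi$ and $\rho Ae=|c|_A^2w_c-w_\xi$, we obtain
$$|e|_A=O(1),\qquad|Ae|=O(t),\qquad\langle\bar b,e\rangle_A=O(\epsilon).$$

Both inner products in (15) are therefore $O(t^{3/4}/\sqrt p)=o(\epsilon)$. By (12), $\langle\mu,e\rangle_A=O(\epsilon)$. Positive definiteness now gives
$$\theta\langle\mu,\bar y_E\rangle_A=|\mu|_A^2-\langle\mu,e\rangle_A\ge-O(\epsilon).$$
By (14), $\langle\mu,\xi\rangle_A\ge-O(\epsilon\chi/\theta)=-O(\epsilon/t)$. Using (12) once more,
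$$\langle\bar b,w_\xi\rangle=\langle\mu,\xi\rangle_A+(1-\theta)\epsilon+\langle\zeta',\xi\rangle_A\ge(1-o(1))\,\epsilon .$$
This contradicts (16).

Thus, with probability at least $\frac12-o(1)$, regularity holds and one of the two strategies has inefficiency above $(1-\eta)^2t^2/|X|^2$. For one of the two, the probability is at least $\frac14-o(1)>\alpha$. Fixing regular values of $J$ and $\bar b$, we conclude that for large $p$,
$$\Pi(m,p)\ge\frac{(1-\eta)^2}{1+2\eta}\cdot\frac{2L}{|X|^2}.$$
Since $\eta$ is arbitrary, part (b) is proved.

**The range $L\ge p^{1/5}$.** Take $E=\mathbb R^p$, $e=0$, $\nu=1$ and $N=m$, with strategies $\xi_j$. Let
$$t^2=\frac{\rho^2\min\{p,L\}}{4(1+\tau^2)},$$
so that $\epsilon\le\rho/2$. Since $\log(m/p)=(1-o(1))L$, Lemma 6 applies. The regular event is that $|\xi|^2$ and $|\bar b|^2$ lie in $[1/2,2]$ and that $\xi$ is $\rho$-hedgeable. Its probability tends to one by the law of large numbers.

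Here $\mu=\theta\bar y$, so (14) implies $\langle\mu,\xi\rangle_A\ge0$. Conditionally on the list, $J$, $\bar y$ and $A$, we have $\langle\zeta',\xi\rangle_A\ge0$ with probability $1/2$. We choose the list so that, in addition, regularity fails with conditional probability $o(1)$; by Markov's inequality, almost all lists have this property. Then (12) shows that, with probability at least $\frac14-o(1)$, regularity holds and
$$\langle\bar b,w_\xi\rangle\ge(1-\theta)\epsilon .$$
By (4), $\Pi(m,p)$ is at least a constant times $p\epsilon^2$, which is a constant times $\min\{p,L\}$.

**Conclusion.** If $L$ is bounded, the lower bound in (a) follows from $R\ge1$. Every sequence of pairs $(m,p)$ with $p\to\infty$ has a subsequence along which $L$ is bounded, or $L\to\infty$ with $L\le p^{1/5}$, or $L\ge p^{1/5}$. In none of these cases can $\Pi(m,p)/\min\{p,L\}$ tend to zero. This proves (a). $\square$

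## References

1. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society **6**, 170–176 (1955)
2. Candès, E., Tao, T.: The Dantzig selector: statistical estimation when $p$ is much larger than $n$. The Annals of Statistics **35**(6), 2313–2351 (2007)
3. Chang, J., Ding, Y., Shi, Z., Zhang, B.: Zero variance portfolio. arXiv:2602.19462 (2026)
4. Goldberg, L.R., Gurdogan, H., Kercheval, A.: Portfolio optimization via strategy-specific eigenvector shrinkage. Version of April 21, 2024
5. Goldberg, L.R., Papanicolaou, A., Shkolnik, A.: The dispersion bias. SIAM Journal on Financial Mathematics **13**(2), 521–550 (2022)
6. Gurdogan, H., Kercheval, A.: Multi anchor point shrinkage for the sample covariance matrix. SIAM Journal on Financial Mathematics **13**(3), 1112–1143 (2022)
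7. Gurdogan, H., Shkolnik, A.: The quadratic optimization bias of large covariance matrices. arXiv:2410.03053 (2024)
8. Han, T.S., Verdú, S.: Approximation theory of output statistics. IEEE Transactions on Information Theory **39**(3), 752–772 (1993)
9. Jung, S., Sen, A., Marron, J.S.: Boundary behavior in high dimension, low sample size asymptotics of PCA. Journal of Multivariate Analysis **109**, 190–203 (2012)
10. Ledoit, O., Wolf, M.: Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. Review of Financial Studies **30**(12), 4349–4388 (2017)
11. Lee, J.H., Stefek, D.: Do risk factors eat alphas? The Journal of Portfolio Management **34**(4) (2008)
12. Markowitz, H.: Portfolio selection. The Journal of Finance **7**(1), 77–91 (1952)
13. Maurey, B.: Some deviation inequalities. Geometric and Functional Analysis **1**, 188–197 (1991)
14. Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM Journal on Computing **46**(1), 224–234 (2017)
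15. Saxena, A., Stubbs, R.A.: The alpha alignment factor: a solution to the underestimation of risk for optimized active portfolios. Journal of Risk **15**(3) (2013)
16. Seong, G., Hong, S., Jung, S.: Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315 (2026)
17. Shkolnik, A., Kercheval, A., Gurdogan, H., Goldberg, L.R., Bar, H.: Portfolio selection revisited. Annals of Operations Research (2025)
18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association **62**, 626–633 (1967)
19. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
20. Vandenberghe, L., Boyd, S., Wu, S.P.: Determinant maximization with linear matrix inequality constraints. SIAM Journal on Matrix Analysis and Applications **19**(2), 499–533 (1998)
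21. Yoon, D., Jung, S.: Adaptive reference-guided estimation of principal component subspace in high dimensions. arXiv:2411.15899 (2025 version)
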